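# PI-Like Control of a Four-Wheel Independently Driven and Steered Robot: Exact Inner-Loop Gain Conditions and Global Tracking of Exciting References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ćaran, Milić, Švaco and Jerbić proved ultimate boundedness of the inner-loop error of a four-wheel steered robot under PI-like velocity control. Their result needs a sufficiently large proportional gain and assumes that the configuration error and steering rates stay bounded. Here both assumptions on the state are removed, for the same control law, bounded commands, and sector-bounded uncertainty with a bounded offset. The gain condition obtained is necessary and sufficient, and the ultimate bounds are exact at zero command. With a new outer loop that uses a finite preview of the reference, the complete cascade is then analysed from arbitrary initial states. The reference must be feasible, have bounded derivatives, and have a uniformly controllable linearization. The last condition is necessary for uniform exponential tracking of pose, steering and wheel speed by any controller. Without uncertainty, the tracking error decays exponentially for all positive PI gains. With uncertainty and any fixed admissible proportional gain, the ultimate pose error is $O(\ell^{-1/2})$ for large integral gains $\ell$, and this order cannot be improved in general for this controller. Actuator limits are not modelled.

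**Note to Practitioners.** In the model studied here, each proportional gain only has to exceed the worst negative damping in its own channel. If friction is dissipative, all positive gains keep the velocity loop bounded. Pose accuracy can then be improved through the integral gains alone. The proposed outer loop does not invert the steering kinematics, so it permits stops, reversals and passages through sideways motion. It needs the reference some time in advance and may correct large errors slowly. It has not been tested on hardware.

## I. Introduction

### A. Motivation

Steered robots are commonly controlled by a kinematic outer loop and a PI velocity inner loop. For a four-wheel robot with symmetric steering, Ćaran et al. [1, Propositions 1 and 2] proved uniform ultimate boundedness of the velocity error and its integral under the condition
$$\lambda_{\min}(K_P)>A_v+d_v .$$
Here $d_v$ is a Lipschitz constant of the uncertainty and $A_v$ grows with the commanded speed.

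That result assumes a bound on the configuration error, which is the quantity a tracking controller should be shown to bound. It also uses a bound on the actual steering rates. As noted in [1], it does not prove stability of the complete cascade. This leaves three questions: which gains are needed, what the best ultimate bound is, and whether the PI-like law can provide global pose tracking.

### B. Related Work

Exact PI and PID gain regions for set-point regulation of uncertain nonlinear systems were obtained in [2], [3]. Global PID regulation of a one-joint manipulator with variable inertia was proved in [4], where the velocity is scaled by the square root of the inertia. The same scaling is used below. These results concern constant set points, whereas the present problem involves persistent disturbances and a nonholonomic outer loop.

The largest response of an oscillator to bounded forcing is Bulgakov's problem. Its phase-plane solution is known for constant coefficients [5] and for uncertain coefficients [6]. Lemma 1 reduces each robot channel to that setting. The comparison argument in its proof is classical and is included for completeness.

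For unicycles, global tracking under conditions on the reference velocities is well established, also with bounded inputs [7], [8]. For steered vehicles, linearization gives local tracking [9], while feedback linearization must deal with singular configurations [9], [10]. Transverse functions give practical tracking of arbitrary references for kinematic models [11]. A recent global exponential result for the kinematic bicycle concerns point stabilization [12]. To the author's knowledge, no global tracking theorem has been published for the uncertain PI-controlled model of [1].

The outer loop below combines Gramian feedback [13] with an observer whose innovation is saturated, a device used for outlier rejection in [14]. Its analysis follows the two-stage pattern of nested-saturation proofs [15].

### C. Contributions

- For bounded commands and the uncertainty class of Assumption 1, the diagonal gains that give inner-loop ultimate boundedness are characterized exactly. No bound on the state is assumed. The bounds on the integral error and on the kinetic energy of the velocity error are exact at zero command (Proposition 1).
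- With a new outer loop, global tracking is proved for every exciting reference satisfying Assumption 2. Convergence is exponential without uncertainty. With uncertainty, the ultimate error is $O(\ell^{-1/2})$, and a matching lower bound holds under stated nondegeneracy conditions (Proposition 2). Excitation is necessary for uniform exponential tracking of the full reference (Property 1).
- Every uniformly continuous pose path known in advance, feasible or not, can be tracked globally to any prescribed accuracy without raising the proportional gain (Corollary 1).

Section II gives the model and its properties. Section III contains the controller and the proofs. Section IV evaluates the results for the robot of [1], and Section V concludes.

## II. Mathematical Model and Properties

Vector norms are Euclidean, matrix norms are induced, and angles are real-valued (unwrapped). The constants $C,\lambda>0$ may change from line to line.

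### A. Kinematics

Let $g=(p,\theta)\in\mathbb R^2\times\mathbb R$ be the pose, $\delta=(\delta_f,\delta_r)$ the steering angles, and $v_w$ the wheel speed. Let $R(\theta)$ be the planar rotation matrix, $S=R(\pi/2)$ and $D(\theta)=\operatorname{diag}(R(\theta),1)$. The model of [1] is
$$\dot g=D(\theta)\,\xi(\delta)\,v_w,\qquad
\xi(\delta)=\begin{bmatrix}\tfrac12(\cos\delta_f+\cos\delta_r)\\ \tfrac12(\sin\delta_f+\sin\delta_r)\\ A(\sin\delta_f-\sin\delta_r)\end{bmatrix},\tag{1}$$
where $A>0$ is a geometric constant. With $\beta=(\delta_f+\delta_r)/2$ and $\gamma=(\delta_f-\delta_r)/2$,
$$\xi=(\cos\beta\cos\gamma,\ \sin\beta\cos\gamma,\ 2A\cos\beta\sin\gamma).$$
The configuration $q$ consists of $g$, $\delta$ and the wheel spin angle. The reduced velocity is $v=(v_w,\dot\delta_f,\dot\delta_r)$.

### B. Dynamics

The reduced dynamics derived in [1] are
$$M\dot v+\tfrac12\dot Mv=B(\delta)\tau-f(t,q,v),\qquad M=\operatorname{diag}(m_1,m_2,m_3).\tag{2}$$
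The matrix $B$ is invertible everywhere, $m_2=m_3=2I_\delta$ are constant, and
$$m_1=m(\delta)=4I_\varphi/r_w^2+m_0\cos^2\gamma+4I_zA^2\cos^2\beta\sin^2\gamma .$$
Here $m_0$ is the mass, $r_w$ is the wheel radius, and $I_z,I_\varphi,I_\delta$ are the yaw, spin and steering inertias. The minimum and maximum of $m$ are
$$m_1^-=4I_\varphi/r_w^2,\qquad m_1^+=m_1^-+\max\{m_0,4I_zA^2\}.$$
Set $m_2^\pm=m_3^\pm=2I_\delta$ and $L_m=\max|\nabla m|$.

**Assumption 1.** The uncertainty $f$ is measurable in $t$ and continuous in $(q,v)$. For $i=1,2,3$,
$$f_i=b_iv_i+\rho_i,\qquad b_i^-\le b_i\le b_i^+,\qquad|\rho_i|\le c_i,$$
where $b_i,\rho_i$ are Borel functions of $(t,q,v)$ and $b_i^\pm,c_i$ are constants. Write $\bar b_i=\max\{|b_i^-|,|b_i^+|\}$.

**Remark 1.** In [1], $f_i$ depends on $v$ only through $v_i$, is bounded at $v=0$, and has Lipschitz constant $d_v$ in $v$ on an operating set. On that set, Assumption 1 holds with $b_i^\pm=\pm d_v$. The upper bounds below apply to every Carathéodory solution and use Assumption 1 only along that solution.

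### C. References and Their Properties

**Assumption 2.** The reference $(g_*,\delta_*,v_*)$ satisfies $\dot g_*=D(\theta_*)\xi(\delta_*)v_*$ on $[0,\infty)$. The functions $v_*,\delta_*$ are $C^2$, and $v_*,\dot v_*,\ddot v_*,\dot\delta_*,\ddot\delta_*$ are bounded.

Put $x=g-g_*=(x_p,x_\theta)$ and $u=(v_w-v_*,\delta-\delta_*)$. Uniformly in time,
$$\dot x=Ex+Hu+O(|x|^2+|u|^2),\tag{3}$$
where
$$E=\begin{bmatrix}0&S\dot p_*\\0&0\end{bmatrix},\qquad H=D(\theta_*)\begin{bmatrix}\xi(\delta_*)&v_*\,\partial\xi(\delta_*)\end{bmatrix}.$$
The transition matrix of $E$ is
$$\Phi(t,s)=\begin{bmatrix}I&S(p_*(t)-p_*(s))\\0&1\end{bmatrix},\qquad\|\Phi(t,s)\|\le1+C|t-s|.$$
The reference is called *exciting* if there are $T,w_0>0$ such that
$$W_T(t):=\int_t^{t+T}\Phi(t,s)H(s)H(s)^{\mathsf T}\Phi(t,s)^{\mathsf T}ds\succeq w_0I\quad\text{for all }t\ge0.\tag{4}$$
This is uniform controllability of the linearization.

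**Property 1 (Excitation is necessary).** Let Assumption 2 hold. Suppose there are $K,\lambda,\varrho_0>0$ such that, for every $t_0\ge0$ and $|x_0|\le\varrho_0$, some motion of (1) satisfies $x(t_0)=x_0$ and
$$|x(t)|+|u(t)|\le K|x_0|e^{-\lambda(t-t_0)},\qquad t\ge t_0.$$
Then the reference is exciting.

*Proof.* Choose $T$ so that $K\|\Phi(t_0,t_0+T)\|e^{-\lambda T}\le\frac12$ for all $t_0$. Take $x_0=\varrho a$ with $|a|=1$. By (3),
$$\varrho a=\Phi(t_0,t_0+T)x(t_0+T)-\int_{t_0}^{t_0+T}\Phi(t_0,s)Hu\,ds+O(\varrho^2).$$
Multiplying by $a^{\mathsf T}$ and applying the Cauchy–Schwarz inequality gives
$$\varrho\le\frac\varrho2+\big(a^{\mathsf T}W_T(t_0)a\big)^{1/2}\frac{K\varrho}{\sqrt{2\lambda}}+O(\varrho^2).$$
Dividing by $\varrho$ and letting $\varrho\to0$ yields (4) with $w_0=\lambda/(2K^2)$. ∎

**Property 2 (A test for excitation).** Let Assumption 2 hold, and let $v_x=v_*\xi_1(\delta_*)$ be the longitudinal reference speed. If $\inf_t\int_t^{t+T}v_x^2\,ds>0$ for some $T$, the reference is exciting.

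*Proof.* Direct expansion gives $\det[\xi\ \ \partial\xi]=-A\xi_1$. Since $|\xi_1|\le1$,
$$|\det(\Phi H)|=Av_*^2|\xi_1|\ge Av_x^2.$$
The matrix $\Phi H$ is uniformly bounded on windows of length $T$. The integrand in (4) therefore dominates $C^{-1}v_x^4I$. Finally, $\int v_x^4\ge T^{-1}(\int v_x^2)^2$ on each window. ∎

In particular, a reference with periodic $v_x$ is exciting as soon as $v_x$ is nonzero at one instant.

## III. Controller Design and Lyapunov Stability Analysis

### A. Control Problem Formulation

#### 1) Virtual kinematic controller

For an exciting reference, define the Gramian feedback [13]
$$W(t)=\int_t^{t+T}e^{-2(s-t)}\Phi(t,s)H(s)H(s)^{\mathsf T}\Phi(t,s)^{\mathsf T}ds,\qquad F=-H^{\mathsf T}W^{-1}.$$
Fix a gain $k_0>0$ and a saturation level $\kappa\in(0,1]$. For scalar or vector $a$, let $\sigma(a)=a/\sqrt{1+|a|^2/\kappa^2}$. This map is 1-Lipschitz and bounded by $\kappa$.

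The controller state $\zeta=(\zeta_p,\zeta_\theta)\in\mathbb R^3$ obeys
$$\dot\zeta=(E+HF)\zeta+\nu,\qquad
\nu=\begin{bmatrix}\sigma(k_0(x_p-\zeta_p))\\ \sigma(k_0(x_\theta-\zeta_\theta))\end{bmatrix},\qquad\zeta(t_0)=0.\tag{5}$$
The commands are
$$\mu=F\zeta,\qquad(v_{d,1},\delta_d)=(v_*,\delta_*)+\mu,\qquad v_d=(v_{d,1},\dot\delta_d).\tag{6}$$
Let $Z=(\zeta^{\mathsf T}W^{-1}\zeta)^{1/2}$. By (4) and the boundedness of $W$, the quantities $Z$ and $|\zeta|$ are uniformly equivalent.

**Property 3 (The commands are bounded).** For every motion of the robot,
$$\dot Z\le-Z+C|\nu|\ \text{ a.e.},\qquad Z\le C\kappa.\tag{7}$$
Moreover, there are constants $V_i,A_d,\Omega$, depending only on the reference and $T$, such that
$$|v_{d,i}|\le V_i,\qquad|\dot v_{d,1}|\le A_d,\qquad|\dot\delta_d|\le\Omega.\tag{8}$$

*Proof.* Differentiation gives
$$\dot W=2W+EW+WE^{\mathsf T}-HH^{\mathsf T}+Q,$$
where $Q\succeq0$ is the integrand at $s=t+T$. With $P=W^{-1}$,
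$$\dot P+P(E+HF)+(E+HF)^{\mathsf T}P=-P(2W+HH^{\mathsf T}+Q)P\preceq-2P.$$
This proves the first part of (7). The second follows from $|\nu|\le\sqrt2\kappa$ and $\zeta(t_0)=0$. By Assumption 2 and the formula for $\dot W$, the matrices $F,\dot F,\ddot F$ are bounded. Hence $\mu$ and $\dot\mu$ are bounded, which gives (8). ∎

Computing $\dot v_d$ requires $\dot\nu$ and hence $\dot x$, which is available from (1). No acceleration is measured.

#### 2) Dynamic controller

The inner loop is the PI-like law of [1]. With $e=v-v_d$ and $M_d=M(\delta_d)$,
$$\tau=B^{-1}\big(-K_Pe-K_I\eta+M_d\dot v_d+\tfrac12\dot M_dv_d\big),\qquad\dot\eta=e,\tag{9}$$
where $K_P=\operatorname{diag}(k_1,k_2,k_3)$ and $K_I=\operatorname{diag}(\ell_1,\ell_2,\ell_3)$. Write $z=(e,\eta)$.

When (9) is connected to (5)–(6), the two steering integrators are initialized at the measured steering error. It follows that
$$(\eta_2,\eta_3)=\delta-\delta_d\quad\text{for all }t\ge t_0.\tag{10}$$
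This closed loop is called the *cascade*.

**Problem 1.** Find all diagonal gains for which (9) makes $z$ uniformly ultimately bounded, for all commands satisfying (8) and all uncertainties satisfying Assumption 1. Then bound the tracking error of the cascade from arbitrary initial states.

### B. Stability Analysis

#### 1) Residual dynamics

Substituting (9) into (2) gives three scalar equations,
$$m_i\dot e_i+\tfrac12\dot m_ie_i+(k_i+b_i)e_i+\ell_i\eta_i=r_i,\qquad\dot\eta_i=e_i.\tag{11}$$
With $m_d=m(\delta_d)$, the residuals are
$$\begin{aligned}
r_1&=-\rho_1-b_1v_{d,1}-(m-m_d)\dot v_{d,1}-\tfrac12(\dot m-\dot m_d)v_{d,1},\\
r_i&=-\rho_i-b_iv_{d,i},\qquad i=2,3.
\end{aligned}\tag{12}$$
The steering residuals are bounded. The drive residual is bounded in terms of $e_2$ and $e_3$ alone. This triangular structure is what removes $A_v$ from the gain condition.

#### 2) Exact bounds for the inner-loop error state

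Consider one channel,
$$m\dot e+\tfrac12\dot me+h(t)e+\ell\eta=r(t),\qquad\dot\eta=e.\tag{13}$$
Here $\ell>0$, the function $h$ is measurable with $0<h^-\le h\le h^+$, and $m$ is locally absolutely continuous with $0<m^-\le m\le m^+$. No bound on $\dot m$ is imposed. Put
$$\alpha=\frac{h^-}{\sqrt{m^+}},\qquad d=\frac{\alpha}{2\sqrt\ell},\qquad
\chi=\begin{cases}e^{-\pi d/\sqrt{1-d^2}},&d<1,\\0,&d\ge1.\end{cases}$$
Let $G$ solve $G''+\alpha G'+\ell G=0$ with $G(0)=0$ and $G'(0)=1$, and let $G_{\max}$ be its maximum. The first positive lobe of $G$ has area $(1+\chi)/\ell$. Each later lobe is the preceding one multiplied by $-\chi$. Therefore
$$\Gamma:=\int_0^\infty|G|=\frac{1+\chi}{(1-\chi)\ell},\qquad
\Theta:=\int_0^\infty|G'|=\frac{2G_{\max}}{1-\chi}.\tag{14}$$

**Lemma 1.**

(i) The transition matrix of (13) from $t_0$ to $t$ has norm at most $Ce^{-\lambda(t-t_0)}$, where $C,\lambda$ depend only on $m^\pm,h^\pm,\ell$.

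(ii) If $|r|\le\bar r$ and the initial state is zero, then $|\eta|\le\Gamma\bar r$ and $\sqrt m\,|e|\le\Theta\bar r$ at all times.

(iii) The constants satisfy
$$\Gamma\le\frac1\ell+\frac{4}{\pi\alpha\sqrt\ell},\qquad\Theta\le\frac2\alpha.$$

*Proof.* Set $w=\sqrt m\,e$ and introduce a new time $s$ by $ds=dt/\sqrt m$. Then (13) becomes
$$\eta'=w,\qquad w'=-\tilde\alpha w-\ell\eta+r,\qquad
\tilde\alpha=\frac h{\sqrt m}\in\Big[\alpha,\frac{h^+}{\sqrt{m^-}}\Big].\tag{15}$$
The derivative $\dot m$ no longer appears.

(i) For $r=0$, the function $V=\frac12w^2+\frac12\ell\eta^2+\epsilon\eta w$ satisfies
$$V'=-(\tilde\alpha-\epsilon)w^2-\epsilon\tilde\alpha\eta w-\epsilon\ell\eta^2.$$
For small $\epsilon>0$, both $V$ and $-V'$ are positive definite uniformly in $\tilde\alpha$. The claim follows because $ds/dt\ge1/\sqrt{m^+}$.

(ii) Assume $\bar r>0$. Let $a=\sup|\eta|$, which is finite by (i). Consider (15) with constant damping $\alpha$, constant forcing $\bar r$ and initial state $(-a,0)$. Its velocity is $(\bar r+\ell a)G(s)$. During the first lobe, its position therefore rises from $-a$ to
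$$a^+=(1+\chi)\bar r/\ell+\chi a,$$
possibly in infinite time. Let $\bar Y(\eta)$ be the value of $w^2/2$ along this arc, extended by zero for $\eta\ge a^+$. Since $a^+\ge\bar r/\ell$,
$$\frac{d\bar Y}{d\eta}\ge\bar r-\ell\eta-\alpha\sqrt{2\bar Y}\quad\text{a.e. on }[-a,\infty).$$

Now take a maximal interval on which the actual solution has $w>0$. It begins at a point with $w=0$ and $\eta\ge-a$. On this interval $Y=w^2/2$ is a function of $\eta$, and
$$\frac{dY}{d\eta}\le\bar r-\ell\eta-\alpha\sqrt{2Y}.$$
The difference $Y-\bar Y$ is initially nonpositive and cannot increase while positive. Hence $Y\le\bar Y$.

Consequently, $w>0$ is possible only when $\eta<a^+$, and $w\le(\bar r+\ell a)G_{\max}$. Since $\eta$ starts at zero, $\eta\le a^+$ always. The same argument applies to $(-\eta,-w)$, so $a\le a^+$. This is equivalent to $a\le\Gamma\bar r$. It then follows that $|w|\le(1+\ell\Gamma)G_{\max}\bar r=\Theta\bar r$.

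(iii) The first bound follows from $\ell\Gamma\le\coth(\pi d/2)\le1+2/(\pi d)$.

For $d\ge1$, one has $G'+\alpha G=1-\ell\int_0^sG\le1$. Thus $G_{\max}\le1/\alpha$ and $\Theta\le2/\alpha$. For $d<1$,
$$G_{\max}=\frac1{\sqrt\ell}\exp\Big(-\frac{d\arccos d}{\sqrt{1-d^2}}\Big)\le\frac{e^{-d}}{\sqrt\ell},\qquad1-\chi\ge1-e^{-2d}\ge2de^{-d}.$$
Hence $\Theta\le1/(d\sqrt\ell)=2/\alpha$. ∎

Let $\Gamma_i,\Theta_i$ be the constants (14) for $m^+=m_i^+$, $h^-=k_i+b_i^-$ and $\ell=\ell_i$. Define
$$\begin{aligned}
\bar r_i&=c_i+\bar b_iV_i,\qquad i=2,3,\\
\bar r_1&=c_1+\bar b_1V_1+(m_1^+-m_1^-)A_d+\frac{L_mV_1}{2}\Big(\Omega+V_2+V_3+\frac{\Theta_2\bar r_2+\Theta_3\bar r_3}{\sqrt{2I_\delta}}\Big).
\end{aligned}\tag{16}$$

**Proposition 1 (Exact gain condition and ultimate bounds).** Consider (1), (2) and (9) under Assumption 1. Let $v_d,\delta_d$ be any locally absolutely continuous commands satisfying (8).

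(a) Suppose that
$$k_i+b_i^->0,\qquad\ell_i>0,\qquad i=1,2,3.\tag{17}$$
Then every solution exists for all $t\ge t_0$ and satisfies
$$\begin{aligned}
|\eta_i(t)|&\le\Gamma_i\bar r_i+Ce^{-\lambda(t-t_0)}|z(t_0)|,\\
\sqrt{m_i}\,|e_i(t)|&\le\Theta_i\bar r_i+Ce^{-\lambda(t-t_0)}|z(t_0)|.
\end{aligned}\tag{18}$$
The constants $C,\lambda$ depend only on the robot, the gains, and the bounds in Assumption 1 and (8).

(b) If (17) fails, then for $v_d\equiv0$ and some admissible uncertainty there is no ultimate bound common to all solutions.

(c) Let (17) hold, let $v_d\equiv0$ and let $\delta_d$ be constant, so that one may take $\bar r_i=c_i$. Over all admissible uncertainties and all solutions,
$$\sup\,\limsup_{t\to\infty}|\eta_i|=\Gamma_ic_i,\qquad\sup\,\limsup_{t\to\infty}\sqrt{m_i}\,|e_i|=\Theta_ic_i.$$

*Proof.* (a) Along a given solution, regard $m_i,b_i,r_i$ as functions of time. Then (11) is linear. For $i=2,3$, (12) gives $|r_i|\le\bar r_i$. Splitting the solution into its free and forced responses and applying Lemma 1 gives (18) for these channels.

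Next,
$$|\dot m-\dot m_d|\le L_m(\Omega+V_2+V_3+|e_2|+|e_3|).$$
The steering estimates therefore give $|r_1|\le\bar r_1+Ce^{-\lambda(t-t_0)}|z(t_0)|$. Split $r_1$ into a part bounded by $\bar r_1$ and an exponentially decaying part. Lemma 1(ii) bounds the response to the first. Lemma 1(i) bounds the response to the second and the free response, after decreasing $\lambda$. This proves (18). Since $v$ is bounded, finite escape is impossible.

(b) Let (17) fail in channel $i$. Take $f_j=b_j^-v_j$ for all $j$, and start the other two channels at zero. They remain at zero, so $m_i$ is constant and
$$m_i\ddot\eta_i+(k_i+b_i^-)\dot\eta_i+\ell_i\eta_i=0.$$
This equation has a solution for which $(e_i,\eta_i)$ does not tend to zero. Its multiples exceed every proposed ultimate bound.

(c) The upper bounds follow from (a). Use the setting of (b), with $\delta$ at a maximum of $m$ if $i=1$, and add an offset $\rho_i=-r$. Then (15) has constant damping $\alpha$, and its zero-state response is $\eta_i=G*r$. Choose times $s_j$ with $s_j-s_{j-1}\to\infty$, and set
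$$r(s)=c_i\operatorname{sgn}G(s_j-s)\quad\text{on }(s_{j-1},s_j].$$
Since $G$ is integrable, $\eta_i(s_j)\to\Gamma_ic_i$. Replacing $G$ by $G'$ proves the second equality. ∎

**Remark 2.** For the uncertainty of [1], condition (17) reads $\lambda_{\min}(K_P)>d_v$ and $K_I\succ0$, whatever the commanded speed. Proposition 1 applies to any outer loop whose commands satisfy (8), including that of [1] under the boundedness assumed there.

#### 3) Construction of a Lyapunov function for the outer loop

Raising $K_I$ makes $\eta$ small, but it need not make $e$ small. The term $e_1=\dot\eta_1$ is therefore removed from the pose equation by a change of variables:
$$n=D(\theta)\xi(\delta_d),\qquad y=(y_p,y_\theta)=x-\zeta-\eta_1n,\qquad\Lambda=|\eta|(1+|e_1|).$$
For $a\ge0$, put $\phi(a)=\sigma(k_0a)$. Then
$$\phi(a)\ge\tfrac12\min\{k_0a,\kappa\}.\tag{19}$$

**Property 4.** There is $L\ge1$, depending only on the reference, $T$ and $k_0$, such that the cascade satisfies, almost everywhere,
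$$\begin{aligned}
\tfrac d{dt}|y_\theta|&\le-\phi(|y_\theta|)+L(Z^2+\Lambda),\\
\tfrac d{dt}|y_p|&\le-\phi(|y_p|)+L(|y_\theta|+Z^2+\Lambda),\\
\dot Z&\le-Z+L\big(\phi(|y_p|)+\phi(|y_\theta|)+\Lambda\big).
\end{aligned}\tag{20}$$
In addition, $Z\le L\kappa$ and $|\dot y|\le L(1+\Lambda)$.

*Proof.* All $O(\cdot)$ estimates in this proof are global in the state and uniform in $\kappa\le1$ and in the inner gains. By (1),
$$\dot g=nv_{d,1}+n\dot\eta_1+D(\theta)\big(\xi(\delta)-\xi(\delta_d)\big)v_w.$$
Equations (8) and (10) give $|v_w|+|\dot n|=O(1+|e_1|)$ and $|\delta-\delta_d|\le|\eta|$. Hence the last term above and $\eta_1\dot n$ are both $O(\Lambda)$.

Since $\xi$ has bounded derivatives, Taylor's formula gives
$$nv_{d,1}=D(x_\theta)(\dot g_*+H\mu)+O(Z^2).$$
Combining this with (5),
$$\dot y=-\nu+\big[(D(x_\theta)-I)(\dot g_*+H\mu)-E\zeta\big]+O(Z^2+\Lambda).$$
The bracket is bounded, which proves the bound on $\dot y$. Its third component is zero. Its first two components equal
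$$\big(R(x_\theta)-R(\zeta_\theta)\big)\big(\dot p_*+(H\mu)_p\big)+\big(R(\zeta_\theta)-I-\zeta_\theta S\big)\dot p_*+\big(R(\zeta_\theta)-I\big)(H\mu)_p.$$
Because $x-\zeta=y+O(\Lambda)$, the first term is $O(|y_\theta|+\Lambda)$. The other two are $O(Z^2)$.

Finally, the Lipschitz property of $\sigma$ gives
$$\nu=\big(\sigma(k_0y_p),\sigma(k_0y_\theta)\big)+O(\Lambda).$$
The first two inequalities in (20) follow. The remaining claims follow from (7). ∎

Define
$$a_1=1+\frac{2L}{k_0},\qquad U=|y_p|+a_1|y_\theta|+\frac Z{2L},$$
and the constants
$$\kappa_0=\frac1{4(1+a_1)L^3},\qquad a_0=\frac14\min\Big\{1,\frac{k_0}{a_1}\Big\},\qquad C_0=(2+a_1)L,\qquad\Lambda_0=\frac{a_0\kappa}{2C_0}.$$

**Lemma 2.** Let $\kappa\le\kappa_0$, and suppose $\Lambda(t)\le\Lambda_0$ for all $t\ge t_1$. Then there is a time $t_2\in[t_1,\ t_1+C_\kappa(1+|y(t_1)|)]$ such that $U(t_2)\le\kappa$ and
$$U(t)\le e^{-a_0(t-t_2)}U(t_2)+C_0\int_{t_2}^te^{-a_0(t-s)}\Lambda(s)\,ds,\qquad t\ge t_2.\tag{21}$$
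The constant $C_\kappa$ depends only on $L,k_0,\kappa$. If $U(t_1)\le\min\{\kappa,\kappa/k_0\}$, one may take $t_2=t_1$.

*Proof.* The choice of constants gives $LZ^2\le\kappa/8$ and $L\Lambda\le\kappa/8$. By (19) and (20),
$$\tfrac d{dt}|y_\theta|\le-\kappa/4\quad\text{whenever }|y_\theta|\ge\kappa/k_0.$$
The region $|y_\theta|\le\kappa/k_0$ is therefore reached within time $4|y_\theta(t_1)|/\kappa$ and is never left. Until then, $|y|$ grows at a rate of at most $2L$.

In this region, (19) gives $L|y_\theta|\le(a_1-1)\phi(|y_\theta|)$. Also, $(1+a_1)LZ^2\le Z/(4L)$. Adding the inequalities (20) with weights $a_1$, $1$ and $1/(2L)$ yields
$$\dot U\le-\tfrac12\phi(|y_p|)-\tfrac12\phi(|y_\theta|)-\frac Z{4L}+C_0\Lambda\le-a_0\min\{U,\kappa\}+C_0\Lambda.$$
The last step uses (19) and the subadditivity of $\min\{\cdot,\kappa\}$.

Thus $\dot U\le-a_0\kappa/2$ while $U\ge\kappa$. The region $U\le\kappa$ is reached within the stated time and is never left. There $\dot U\le-a_0U+C_0\Lambda$, which gives (21). Under the last hypothesis of the lemma, the solution is in both regions at time $t_1$. ∎

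#### 4) Global tracking by the complete cascade

Let $X=(x,\zeta,z)$. By (6) and (10), $u=F\zeta+(e_1,\eta_2,\eta_3)$, so $X$ also controls the steering and wheel-speed errors.

**Proposition 2 (Global tracking).** Let the reference satisfy Assumption 2 and be exciting. Fix $k_0>0$ and $0<\kappa\le\kappa_0$. Consider the cascade with any initial time, any initial state of the robot, and any $\eta_1(t_0)$.

(a) Let $f=0$, and let $K_P,K_I$ be any positive diagonal matrices. There are $\lambda>0$ and a nondecreasing function $N$ such that
$$|X(t)|\le N(|X(t_0)|)\,|X(t_0)|\,e^{-\lambda(t-t_0)}.$$

(b) Let Assumption 1 hold, and fix any $K_P$ with $k_i+b_i^->0$ for all $i$. There are $\ell_0$ and $C_*$, independent of $K_I$ and of the initial state, with the following property. If $\ell:=\min_i\ell_i\ge\ell_0$, then $X$ is uniformly bounded and
$$|x(t)|+|\delta(t)-\delta_*(t)|+|\zeta(t)|\le\frac{C_*}{\sqrt\ell}\tag{22}$$
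for all $t\ge t_0+T_*$. For fixed gains, $T_*$ depends only on an upper bound for $|X(t_0)|$.

(c) In (b), suppose also that $c_1>0$, that $b_i^-\le0\le b_i^+$ for all $i$, and that $\inf_t|\xi(\delta_*(t))|>0$. Take $K_I=\ell I$. There is $c_*>0$ such that, for every sufficiently large $\ell$, some admissible uncertainty and some solution satisfy
$$\limsup_{t\to\infty}|x(t)|\ge\frac{c_*}{\sqrt\ell}.$$

*Proof.* By Property 3, Proposition 1 applies with command bounds that depend neither on the solution nor on the inner gains. In particular, solutions exist for all time. The definitions give
$$U\le C|X|,\qquad|x|+|\delta-\delta_*|+|\zeta|\le C(U+|\eta|).\tag{23}$$

(a) Here $r_2=r_3=0$, so the steering errors decay exponentially. By (10),
$$\dot m-\dot m_d=\nabla m(\delta)\cdot(e_2,e_3)+\big(\nabla m(\delta)-\nabla m(\delta_d)\big)\cdot\dot\delta_d.$$
Both $m$ and $\nabla m$ are globally Lipschitz, so (12) gives $|r_1|\le C|(e_2,e_3,\eta_2,\eta_3)|$. Lemma 1(i) then yields
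$$|z(t)|\le Ce^{-\lambda(t-t_0)}|z(t_0)|,\qquad\Lambda(t)\le Ce^{-\lambda(t-t_0)}\big(|z(t_0)|+|z(t_0)|^2\big).$$

If $|X(t_0)|$ is below a fixed small radius, Lemma 2 applies with $t_2=t_1=t_0$. Then (21) and (23) give the claim with constant $N$, after decreasing $\lambda$.

Otherwise, let $|X(t_0)|\le\varrho$. Then $\Lambda\le\Lambda_0$ after a delay depending only on $\varrho$. By Lemma 2 and the bound on $\dot y$, both $t_2-t_0$ and $\sup_{[t_0,t_2]}|X|$ are bounded in terms of $\varrho$. Hence (21) gives $|X(t)|\le C(\varrho)e^{-\lambda(t-t_0)}$, with $\lambda$ independent of $\varrho$. Since $|X(t_0)|$ is bounded below in this case, the claim follows.

(b) By Lemma 1(iii), the constants $\Theta_i$ are bounded independently of $K_I$. By (16), so are the $\bar r_i$. Also, $\Gamma_i\le C/\sqrt\ell$ for $\ell\ge1$. Thus (18) gives
$$|\eta|\le\Lambda\le C_1/\sqrt\ell$$
after a delay depending only on the gains and the initial bound, with $C_1>0$ independent of $K_I$. Choose $\ell_0=\max\{1,(C_1/\Lambda_0)^2\}$. Lemma 2 then gives
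$$U(t)\le\kappa e^{-a_0(t-t_2)}+\frac{C_0C_1}{a_0\sqrt\ell}.$$
The delay $t_2-t_0$ and the state before $t_2$ are bounded as in (a). Together with (23), this proves (22).

(c) Take $t_0=0$, $z(0)=0$ and $f_2=f_3=0$, so that $\delta\equiv\delta_d$. Adjoin the clock $\dot s=1/\sqrt m$, $s(0)=0$, and set $f_1=-c_1\cos(\sqrt\ell\,s)$. Along the resulting solution, $f_1$ is a continuous function of time bounded by $c_1$, so it is admissible. Equation (15) becomes
$$\eta_1''+\tilde\alpha\eta_1'+\ell\eta_1=c_1\cos(\sqrt\ell\,s),\qquad\tilde\alpha=k_1/\sqrt m.$$
Multiply by $\cos(\sqrt\ell\,s)$ and integrate in $s$. The terms $\eta_1''+\ell\eta_1$ contribute only bounded boundary values. Since $\eta_1'\,ds=e_1\,dt$,
$$\liminf_{t\to\infty}\frac1t\int_0^t\tilde\alpha\,e_1\cos(\sqrt\ell\,s)\,dt'\ge\frac{c_1}{2\sqrt{m_1^+}}.\tag{24}$$

For large $\ell$ and large $t$, (22) shows that $|n|=|\xi(\delta_d)|$ is bounded away from zero. It also gives
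$$\dot x=ne_1+O(|x|+|\zeta|)=ne_1+O(\ell^{-1/2}).$$
Put $\psi=\tilde\alpha\cos(\sqrt\ell\,s)\,n/|n|^2$. Both $\dot\delta$ and $e_1$ are bounded independently of $\ell$, so $|\psi|\le C$ and $|\dot\psi|\le C\sqrt\ell$. For large times, the integrand in (24) equals $\psi^{\mathsf T}\dot x+O(\ell^{-1/2})$. Integration by parts gives
$$\frac{c_1}{2\sqrt{m_1^+}}\le C\sqrt\ell\,\limsup_{t\to\infty}|x(t)|+\frac C{\sqrt\ell}.$$
This proves the claim for large $\ell$. ∎

**Remark 3.** Property 1 and Proposition 2(a) give an equivalence for references satisfying Assumption 2. If any controller can track pose, steering and wheel speed locally at a uniform exponential rate, then the nominal cascade tracks them from every initial state, for all positive PI gains.

**Corollary 1 (Arbitrary pose paths).** Let Assumption 1 hold, and fix $K_P$ with $k_i+b_i^->0$ for all $i$. Let $g^\circ:[0,\infty)\to\mathbb R^3$ be uniformly continuous and known in advance, and let $\varepsilon>0$. There are a reference, an outer loop (5)–(6) and a gain $K_I$ such that every solution of the cascade satisfies
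$$\limsup_{t\to\infty}|g(t)-g^\circ(t)|\le\varepsilon.$$

*Proof.* Fix $\delta_0\in(0,\pi/2)$. The steering postures $(0,0)$, $(\delta_0,\delta_0)$ and $(\delta_0,-\delta_0)$ give linearly independent vectors $\xi^1,\xi^2,\xi^3$. Rolling successively through signed distances $l=(l_1,l_2,l_3)$ in these postures changes the pose by $D(\theta)\Psi(l)$, where $\theta$ is the initial heading. The map $\Psi$ is smooth, with $\Psi(0)=0$ and $\Psi'(0)=[\xi^1\ \xi^2\ \xi^3]$.

Choose a step $h>0$. By uniform continuity and the inverse function theorem, for small $h$ such a manoeuvre leads from $g^\circ(jh)$ to $g^\circ((j+1)h)$ for every $j$. The distances tend to zero with $h$, uniformly in $j$.

Divide each step into six equal parts. Alternately steer at rest to the next posture and roll, using fixed smooth profiles that are flat at their endpoints. The resulting reference satisfies Assumption 2, and $\sup|g_*-g^\circ|\to0$ as $h\to0$.

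Every window $[t,t+2h]$ contains a complete step. On this window, $\Phi(t,s)D(\theta_*(s))=D(\theta_*(t))+o(1)$ uniformly as $h\to0$. Keeping only the first column of $H$ gives, for every unit vector $a$,
$$a^{\mathsf T}W_{2h}(t)a\ge\frac h6\Big(\sum_{j=1}^3\big(a^{\mathsf T}D(\theta_*(t))\xi^j\big)^2-o(1)\Big).$$
The sum has a uniform positive lower bound, so the reference is exciting for small $h$. Fix such an $h$ with $\sup|g_*-g^\circ|\le\varepsilon/2$. Then apply Proposition 2(b) with $\ell\ge\ell_0$ so large that $C_*/\sqrt\ell\le\varepsilon/2$. ∎

The steering rates in this construction grow as $h$ decreases, so actuator limits would restrict the attainable accuracy.

## IV. Evaluation for the Reference Platform

### A. Gains and Ultimate Bounds

This section evaluates formulas with the data reported in [1]. No new experiment is involved. The data are $d_v=0.6635$, $A_v=2.2964$, and
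$$K_P=\operatorname{diag}(3.0056,\,4.5075,\,4.5075),\qquad K_I=\operatorname{diag}(0.1173,\,0.1769,\,0.1769).$$
The robot parameters give $m_1^-\approx0.0639$, $m_1^+\approx3.564$ and $2I_\delta=0.004$. With $b_i^-=-d_v$, all three channels have $d>1$, so $\Gamma_i=1/\ell_i$.

To compare the ultimate bounds, omit the configuration-mismatch term from both analyses, and let $A_c$ be the constant residual level of [1]. The bound in [1, Proposition 2] is then at least
$$\left(\frac{4.2848}{0.0040}\cdot\frac1{0.0457}\cdot\frac4{2.0752\times10^{-5}\cdot0.1173}\right)^{1/2}A_c>1.9\times10^5A_c.$$

The splitting used in [1], namely $f_i(q,v)=f_i(q,v_d)+b_ie_i$ with $|b_i|\le d_v$, also leads to (13). Its residuals satisfy $|r_2|,|r_3|\le A_c$ and $|r_1|\le A_c+A_v|(e_2,e_3)|$. Lemma 1 gives $\limsup|e_i|\le0.521A_c$ for $i=2,3$, hence $\limsup|r_1|\le2.7A_c$. A second application gives $\limsup|z|<30A_c$.

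| Quantity | Result of [1] | Present result |
|---|---|---|
| Gain condition for $b_i^\pm=\pm d_v$ | $k_i>2.9599$, sufficient | $k_i>0.6635$, necessary and sufficient |
| Gain condition for dissipative friction | $k_i>2.9599$ | $k_i>0$ suffices |
| Ultimate bound on $z$ per unit $A_c$ | above $1.9\times10^5$ | below $30$ |
| Bounded configuration error and steering rates | assumed | not assumed |

### B. Test Trajectories

The Lissajous and flower curves used in [1] are smooth and periodic, with nonvanishing speed. When the heading is tangent to the curve, take
$$\beta=0,\qquad\tan\gamma=\frac{\dot\theta_*}{2A|\dot p_*|},\qquad v_*=\frac{|\dot p_*|}{\cos\gamma}.$$
For the wall trajectory, where $\theta_*\equiv0$, take $\gamma=0$ and $v_*=|\dot p_*|$, and let $\beta$ be a continuous argument of $\dot p_*$.

In all three cases Assumption 2 holds, and $v_x$ is periodic and not identically zero. Property 2 and Proposition 2 therefore apply. On the wall trajectory, $v_x$ changes sign twice per period. The kinematic inversion of [1] is singular at those instants and must be regularized, whereas (5)–(6) remains regular.

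## V. Conclusion

Under bounded commands and Assumption 1, the PI-like law of [1] makes the inner-loop error uniformly ultimately bounded exactly when each integral gain is positive and each proportional gain exceeds the worst negative damping in its channel. With the outer loop (5)–(6), exciting references are tracked from all initial states. Convergence is exponential without uncertainty. With uncertainty, the ultimate error is of order $\ell^{-1/2}$ at most, and this order is attained under the conditions of Proposition 2(c).

The cascade results rely on reference preview, a conservative saturation level, and the absence of torque and steering limits. They do not establish global stability of the original outer loop of [1].
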